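\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\minecc}{\textsc{MinECC}}
\newcommand{\vc}{\textsc{Vertex Cover}}
\newcommand{\lpvc}{\mathrm{LP}_{\mathrm{VC}}}
\newcommand{\lpcp}{\mathrm{LP}_{\mathrm{CP}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}

\title{Tight Bounds for Choosing Among Local Solutions\\ in Edge-Colored Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han and Veldt approximate minimum edge-colored clustering with $k$ colors within $2-2/k$ by computing a maximum flow and then keeping the best of $k$ candidate solutions. We determine what can be achieved when the flow is replaced by local computation. For all fixed $k$ and $s$, we find the optimal approximation factor, over hypergraphs of arbitrarily large constant rank, of algorithms that compute $s$ colorings from neighborhoods of radius $o(\log n)$ and return the best one. It equals $2$ for $s<k$ and $2-1/k$ for $s=k$, and it always exceeds $2-2/k$. The excess is exactly $1/s$ for two colors. For three or more colors it is given by a Fibonacci-type recurrence and decays exponentially in $s$. The lower bounds are unconditional and allow randomization. For every fixed rank, a deterministic linear-time local algorithm matches them up to any fixed $\varepsilon>0$.
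\end{abstract}

\section{Introduction}
An edge-colored hypergraph records which groups of objects interact and what kind of interaction each group has. In minimum edge-colored clustering (\minecc{})~\cite{amburg}, each node must be given one of the $k$ edge colors. We pay the weight of every edge containing a node whose color differs from the color of the edge. Instances can be large, so much of the work on this problem looks for algorithms that avoid general linear programming (LP) solvers. Han and Veldt~\cite{hanveldt} recently gave two of them. The first adjusts weights around one node at a time and is a $2$-approximation. The second achieves $2-2/k$, but has two steps that involve the whole input. A maximum flow produces a half-integral LP solution, and then the best of $k$ ways to round it is selected. The selection is cheap in sequential, parallel and distributed settings, because it only compares $k$ sums. The flow is the expensive step. It is therefore natural to keep the selection, perhaps with more candidates, and to compute the candidates locally. This paper finds the approximation factor that this approach can reach for every number of candidates.

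\textbf{Related work.}
Edge-colored clustering was introduced for graphs by Angel et al.~\cite{angel} and for hypergraphs by Amburg et al.~\cite{amburg}. Veldt~\cite{veldt} proved that the canonical LP has integrality gap $\min\{2-2/k,\,2-2/(r+1)\}$, where $r$ is the rank, and gave approximation-preserving reductions to and from \vc{}. The best-of-$k$ rounding used in~\cite{hanveldt} is Hochbaum's method for \vc{} in $k$-colored graphs~\cite{hochbaum}.

The closest lower bounds concern distributed \vc{} and allow no global selection. An argument of Trevisan, presented by Parnas and Ron~\cite{parnasron}, shows that factor $2-\varepsilon$ needs $\Omega(\log n)$ rounds on bounded-degree graphs when no coloring is supplied. G\"o\"os and Suomela~\cite{goos} proved that, for some $\delta>0$, factor $1+\delta$ needs $\Omega(\log n)$ rounds even on $2$-colored graphs of maximum degree three. Faour et al.~\cite{faour} extended this to $\Omega(\varepsilon^{-1}\log n)$ rounds for factor $1+\varepsilon$ with small $\varepsilon$. They also obtained factor $2-2/k+\varepsilon$ on $k$-colored graphs in $\mathrm{poly}(\varepsilon^{-1}\log n)$ rounds with short messages. Kuhn et al.~\cite{kmw} showed that sparse covering LPs with bounded coefficients can be approximately solved in constantly many rounds. Yoshida~\cite{yoshida} combined their method with a selection among a large constant number of roundings, and so approached the LP integrality gap of every bounded-degree maximum constraint satisfaction problem, up to an additive error. These results do not say what a given number of candidates can achieve.

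\textbf{Our contributions.}
Call an algorithm \emph{$(T,s)$-local} if it computes $s$ colorings, in which each node sees only its radius-$T$ neighborhood, and returns the cheapest. For $k\ge3$, let $F_i=0$ for $i\le0$ and $F_i=1+F_{i-2}+F_{i-3}+\dots+F_{i-k}$ for $i\ge1$. Define
\begin{equation}\label{eq:alpha}
\alpha(k,s)=2-\frac2k+\frac{2}{k(kM+1)},\qquad\text{where}\quad
M=M(k,s)=\begin{cases}
(s-1)/2 & \text{if } k=2,\\
0 & \text{if } k\ge3,\ s<k,\\
1/k & \text{if } k\ge3,\ s=k,\\
F_{s-k} & \text{if } k\ge3,\ s>k.
\end{cases}
\end{equation}
Our main result (Theorem~\ref{thm:lower}) is that a randomized $(T,s)$-local algorithm with factor $\alpha(k,s)-\varepsilon$ needs $T=\Omega(\log n/\log(ks/\varepsilon))$. This holds even for unweighted instances of rank $(ks/\varepsilon)^{O(1)}$. Conversely, factor $\alpha(k,s)+\varepsilon$ is attained deterministically with $T=O(r/\varepsilon^3)$, for arbitrary weights and node degrees (Theorem~\ref{thm:upper}). Table~\ref{tab:values} lists some values. For radius $o(\log n)$ and sufficiently large constant rank, we obtain the following.
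\begin{itemize}
\item Hochbaum's $k$ candidates are all needed. With $k-1$ candidates, no constant factor below $2$ is possible.
\item If the flow in~\cite{hanveldt} is replaced by a local procedure for finding a half-integral solution, the best possible factor is $2-1/k$, up to an arbitrarily small error.
\item For fixed $k\ge3$, factor $2-2/k+\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ candidates. For $k=2$, the case that is solvable in polynomial time, it takes $\Theta(1/\varepsilon)$.
\end{itemize}
The same function describes distributed \vc{} in $k$-colored graphs when an oracle may broadcast one of $s$ messages (Corollary~\ref{cor:vc}). Our lower bounds concern locality. They do not bound the running time of unrestricted algorithms.

The proof has two main steps. We first solve a finite optimization problem over threshold roundings, which is the source of the recurrence. We then use Brouwer's fixed point theorem to extract a threshold rounding from an arbitrary local algorithm, without increasing the number of candidates.

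\begin{table}[t]
\caption{The optimal factor $\alpha(k,s)$ with $k$ colors and $s$ locally computed candidates.}
\label{tab:values}
\begin{center}
\begin{tabular}{ccccccccccc}
\toprule
 & $s=1$ & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9 & $s\to\infty$\\
\midrule
$k=2$ & 2 & 3/2 & 4/3 & 5/4 & 6/5 & 7/6 & 8/7 & 9/8 & 10/9 & 1\\
$k=3$ & 2 & 2 & 5/3 & 3/2 & 3/2 & 10/7 & 7/5 & 18/13 & 26/19 & 4/3\\
$k=4$ & 2 & 2 & 2 & 7/4 & 8/5 & 8/5 & 14/9 & 20/13 & 32/21 & 3/2\\
$k=5$ & 2 & 2 & 2 & 2 & 9/5 & 5/3 & 5/3 & 18/11 & 13/8 & 8/5\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Preliminaries}
An instance consists of a hypergraph $H=(V,E)$, edge colors $\ell\colon E\to[k]$ with $k\ge2$, and positive edge weights $w$. The rank $r$ is the largest edge size, and $\mu=\sum_e|e|$. We write $E(u)$ for the set of edges containing $u$ and $C(u)$ for the set of their colors. A node coloring \emph{satisfies} $e$ if it gives every node of $e$ the color $\ell(e)$. Its \emph{cost} is the total weight of the other edges, and $\OPT$ is the minimum cost. The color-pair relaxation of~\cite{hanveldt} is
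\begin{equation}
\begin{array}{lll}
\min & \sum_{e\in E}w(e)x_e\\
\text{s.t.} & x_e\ge x_u^{\ell(e)} & \forall e\in E,\ u\in e\\
 & x_u^c+x_u^d\ge1 & \forall u\in V \text{ and distinct } c,d\in C(u),
\end{array}
\tag{$\lpcp$}
\end{equation}
with all variables in $[0,1]$.

\textbf{Vertex-cover reductions.}
We use both reductions of Veldt~\cite{veldt}. The \emph{conflict graph} of $H$ has vertex set $E$, and joins two edges when they intersect and have different colors. A set of edges can be satisfied simultaneously exactly when it is independent in this graph. Hence $\OPT$ is the minimum weight of a vertex cover. The relaxation $\lpvc$ minimizes $\sum_e w(e)x_e$ subject to $x\ge0$ and $x_e+x_f\ge1$ for adjacent $e,f$. Its value is $\OPT$ whenever the conflict graph is bipartite.

In the other direction, let $G$ be a properly $k$-colored graph without isolated vertices. The hypergraph $H(G)$ has one node for each edge of $G$. For each vertex $v$ of $G$, it has an edge with the color of $v$, made of the edges of $G$ incident to $v$. The conflict graph of $H(G)$ is $G$, and its rank is the maximum degree of $G$.

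\textbf{Local algorithms.}
We work in the LOCAL model~\cite{linial} on the node--edge incidence graph of $H$. Let $n$ be an upper bound on $|V|+|E|$. Adding isolated nodes would make this bound exact without affecting our results. Every node and edge carries a distinct identifier from $[n^3]$ and an independent random string. A \emph{rule of radius $T$} chooses the color of a node as a function of its radius-$T$ ball, including the identifiers, strings, edge colors and weights in that ball. Rules may depend on $n$, $k$ and a bound on the rank, and they have unlimited computing power.

A \emph{$(T,s)$-local algorithm} is a list of $s$ rules of radius $T$, all reading the same random strings. It returns the cheapest of the $s$ resulting colorings, which we call \emph{candidates}. It has factor $\beta$ if its expected cost is at most $\beta\cdot\OPT$ for every instance and every choice of identifiers. Lower bounds in this model apply to every other way of selecting a candidate, such as a shared random seed with $s$ values or $\log_2 s$ bits broadcast by an all-knowing oracle.

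For example, the $2$-approximation of~\cite{hanveldt} may visit nodes in any order, and nodes with no common edge can be processed simultaneously. When the rank and degrees are bounded, scheduling the nodes with Linial's coloring algorithm~\cite{linial} makes it $(O(\log^*n),1)$-local.

\section{The Best Rounding with $s$ Candidates}
\label{sec:schemes}
An \emph{$s$-scheme} consists of a probability vector $(p_1,\dots,p_s)$ and thresholds $\theta_{j,c}\in[0,1]$, for $j\in[s]$ and $c\in[k]$, such that $\theta_{j,c}+\theta_{j,d}\le1$ whenever $c\ne d$. It has \emph{ratio $\beta$} if
\begin{equation}\label{eq:ratio}
\sum_{j:\ \theta_{j,c}\le x}p_j\le\beta x\qquad\text{for all } c\in[k] \text{ and } x\ge0.
\end{equation}
The intended use is that candidate $j$ gives up an edge $e$ when $x_e\ge\theta_{j,\ell(e)}$. Rounding with a separate threshold for each color is a known technique; see, for instance, Aharoni et al.~\cite{ahk}. Here we need the best ratio for a given $s$.

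\subsection{A sequence of updates}
The inequalities in~\eqref{eq:ratio} will lead to the following process. Consider vectors $b\in\mathbb R^k$ whose negative entries sum to at least $-1$. The \emph{update} $U_c$ replaces $b_c$ by
\[
1+\min_{d\ne c}\sum_{i\ne d}b_i
\]
and leaves the other entries alone. It increases $b_c$ by $1$ plus a sum of $k-2$ entries, so $U_cb\ge b$ entrywise. It is also monotone: $b\le b'$ implies $U_cb\le U_cb'$. Let $\Lambda_s(b)$ be the largest value of the minimum entry that can be reached from $b$ with $s$ updates. The function $\Lambda_s$ is monotone and symmetric in the entries of $b$.

\begin{lemma}\label{lem:greedy}
If $s\ge1$ and $b_a$ is a minimum entry of $b$, then $\Lambda_s(b)=\Lambda_{s-1}(U_ab)$.
\end{lemma}
\begin{proof}
We use induction on $s$, and show that a first update $U_c$ with $c\ne a$ is no better than $U_a$.

Suppose that $b_c$ is not the unique maximum entry. Then $U_a$ and $U_c$ write the same value $1+\sum_ib_i-\max_ib_i$. Since $b_c\ge b_a$, exchanging entries $a$ and $c$ of $U_ab$ gives a vector that is at least $U_cb$.

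Now suppose that $b_c$ is the unique maximum. In $U_cb$, entry $a$ is still a minimum and entry $c$ is still the maximum. This settles $s=1$. For $s\ge2$, the induction hypothesis lets us follow $U_c$ by $U_a$. Both $U_aU_cb$ and $U_cU_ab$ have $1+\sum_{i\ne c}b_i$ in position $a$. In position $c$, the second vector is at least as large as the first, because $U_ab\ge b$. Thus $U_cU_ab\ge U_aU_cb$, and we may as well start with $U_a$.
\end{proof}

For a probability vector $\sigma$ with $\sigma_1\ge\dots\ge\sigma_k$, define
\begin{equation}\label{eq:seq}
a_{i-k}=-\sigma_i\quad(1\le i\le k),\qquad a_j=1+a_{j-2}+\dots+a_{j-k}\quad(j\ge1).
\end{equation}
We have $a_1=\sigma_k\ge0\ge a_0$, and $a_{j+1}-a_j=a_{j-1}-a_{j-k}$ for $j\ge1$. So the sequence is nondecreasing. Starting from $-\sigma$ and always updating a minimum entry, the $j$th update replaces $a_{j-k}$ by $a_j$. Lemma~\ref{lem:greedy} therefore gives $\Lambda_s(-\sigma)=a_{s-k+1}$.

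\begin{lemma}\label{lem:start}
For $s\ge k$, the maximum of $\Lambda_s(-\sigma)$ over probability vectors $\sigma$ is $M(k,s)$.
\end{lemma}
\begin{proof}
By symmetry we may assume that $\sigma$ is sorted. If $k=2$, then $a_j+a_{j+1}=j$ for all $j\ge-1$, so $a_{s-1}\le(s-1)/2$. Equality holds for $\sigma=(\frac12,\frac12)$ when $s$ is even, and for $\sigma=(1,0)$ when $s$ is odd. If $s=k$, then $a_1=\sigma_k\le1/k$, with equality for the uniform vector.

Let $k\ge3$ and $s>k$. The vector $(1,0,\dots,0)$ gives the sequence with terms $F_{j-1}$ for $j\ge2-k$, so it attains $F_{s-k}$. For an arbitrary $\sigma$, put $\Delta_j=F_{j-1}-a_j$ for $j\ge2-k$. Then
\[
\Delta_j=\sigma_{j+k}\quad(j\le0),\qquad \Delta_1=-\sigma_k,\qquad \Delta_j=\Delta_{j-2}+\dots+\Delta_{j-k}\quad(j\ge2).
\]
In particular, $\Delta_0=\sigma_k$ and $\Delta_2=\sigma_2+\dots+\sigma_k\ge\sigma_k$. Each sum on the right has at least two consecutive terms. If it contains $\Delta_1$, it also contains $\Delta_0$ or $\Delta_2$, which compensates for $\Delta_1$. By induction, $\Delta_j\ge0$ for all $j\ge2$. Hence $a_{s-k+1}\le F_{s-k}$.
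\end{proof}

\subsection{The optimal ratio}
\begin{theorem}\label{thm:scheme}
For all $k\ge2$ and $s\ge1$, the smallest ratio of an $s$-scheme is $\alpha(k,s)$.
\end{theorem}
\begin{proof}
Write $\alpha=\alpha(k,s)=2-2M/(kM+1)$.

\emph{No scheme does better.}
Suppose that a scheme has ratio $\beta<\alpha$. Increasing $\beta$ if necessary, we may assume $2-2/k<\beta<\alpha\le2$. Then $\kappa=1-\beta/2$ and $S=1-k\kappa$ are positive.

For each $j$, let $c_j$ be a color with the largest threshold, and let $\eta_j=\max\{0,\theta_{j,c_j}-\frac12\}$. Raise $\theta_{j,c_j}$ to $\frac12+\eta_j$, and raise the other thresholds of candidate $j$ to $\frac12-\eta_j$. This preserves~\eqref{eq:ratio}. Number the candidates so that $\eta_1\le\dots\le\eta_s$.

Let $P_c=\sum_{j:\,c_j=c}p_j$. Taking $x=\frac12$ in~\eqref{eq:ratio} gives $1-P_c\le\beta/2$, that is, $P_c\ge\kappa>0$. It follows that $s\ge k$ and that $\sigma_c=(P_c-\kappa)/S$ defines a probability vector. For $0\le j\le s$, set
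\[
b^{(j)}_c=\frac1S\Big(\kappa-\sum_{i>j:\ c_i=c}p_i\Big).
\]
Then $b^{(0)}=-\sigma$, all entries of $b^{(s)}$ equal $\kappa/S$, and $b^{(j)}$ differs from $b^{(j-1)}$ only in position $c_j$.

Apply~\eqref{eq:ratio} to the color $c_j$ at $x=\frac12+\eta_j$. The sum includes every candidate except possibly those $i>j$ with $c_i=c_j$. Thus $1-\kappa+Sb^{(j)}_{c_j}\le\beta/2+\beta\eta_j$, which simplifies to
\[
Sb^{(j)}_{c_j}\le\beta\eta_j.
\]
Next apply~\eqref{eq:ratio} to any color $d\ne c_j$ at $x=\frac12-\eta_j$. The sum includes all $i\ge j$ with $c_i\ne d$. Thus $(k-1)\kappa-S\sum_{c\ne d}b_c^{(j-1)}\le\beta/2-\beta\eta_j$, which simplifies to
\[
\beta\eta_j\le S\Big(1+\sum_{c\ne d}b_c^{(j-1)}\Big).
\]
Together these say that $b^{(j)}\le U_{c_j}b^{(j-1)}$. By monotonicity and Lemma~\ref{lem:start}, $\kappa/S\le\Lambda_s(-\sigma)\le M$. So $\kappa\le M/(kM+1)$ and $\beta\ge\alpha$, a contradiction.

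\emph{A scheme with ratio $\alpha$.}
If $s<k$, then $\alpha=2$, and we set all thresholds to $\frac12$. Otherwise, use Lemma~\ref{lem:start} to choose $\sigma$ with $a_{s-k+1}=M$. For $1-k\le j\le s$, put $t_j=\min\{a_j,M\}$, and let $c_j\in[k]$ be congruent to $j$ modulo $k$. The sequence $(t_j)$ is nondecreasing, it is nonnegative for $j\ge1$, and its last $k$ terms equal $M$. Moreover,
\begin{equation}\label{eq:trunc}
t_j\le1+t_{j-2}+\dots+t_{j-k}\qquad(1\le j\le s).
\end{equation}
Indeed, if no term on the right was truncated, this follows from~\eqref{eq:seq}. Otherwise one of these terms equals $M$ and the others sum to at least $-1$.

Let $Z=kM+1$ and $W=(k-1)M+1$, so that $\alpha=2W/Z$. For $j\in[s]$, define
\[
p_j=\frac{t_j-t_{j-k}}{Z},\qquad
\theta_{j,c_j}=\frac{W+t_j}{2W},\qquad
\theta_{j,c}=\frac{W-t_j}{2W}\quad(c\ne c_j).
\]
The $p_j$ sum to $1$ by telescoping, and $0\le t_j\le W$, so this is an $s$-scheme. Fix $c$ and $x$, and let $\Sigma$ be $Z$ times the left side of~\eqref{eq:ratio}. We must show that $\Sigma\le2Wx$.

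First let $2Wx=W+t$ with $t\ge0$. The candidates omitted from the sum are those with $c_j=c$ and $t_j>t$. If there are none, then $M\le t$. Otherwise their values $Zp_j$ telescope to at least $M-t$. In both cases $\Sigma\le Z-M+t=W+t$.

Now let $2Wx=W-t$ with $t>0$. If the sum is nonempty, let $j$ be its first candidate. Then $t_j\ge t$, and the sum consists of all $i\ge j$ with $c_i\ne c$. Telescoping within each color shows that $\Sigma$ equals $(k-1)M$ minus a sum of $k-1$ of the terms $t_{j-k},\dots,t_{j-1}$. By monotonicity and~\eqref{eq:trunc}, that sum is at least $t_j-1$. Hence $\Sigma\le W-t$.
\end{proof}

\section{A Local $(\alpha(k,s)+\varepsilon)$-Approximation}
To apply Theorem~\ref{thm:scheme} we need a good solution to $\lpcp$. Algorithm~\ref{alg:local} finds one by projected subgradient descent, with a number of steps that does not depend on degrees or weights. It starts from the majority vote coloring of~\cite{amburg}. The analysis is the standard one for functions whose squared gradients are bounded by a multiple of their values (see~\cite{srebro}). We ignore isolated nodes in this section.

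Each node $u$ holds a probability vector $y_u$ on $C(u)$. Let $z_e(y)=\max_{u\in e}(1-y_u^{\ell(e)})$. For a parameter $\tau>0$, let $\psi(z)=z^2/(2\tau)$ on $[0,\tau]$ and $\psi(z)=z-\tau/2$ for $z\ge\tau$. This function is convex and nondecreasing, and
\begin{equation}\label{eq:huber}
\max\{0,z-\tau/2\}\le\psi(z)\le z,\qquad \psi'(z)^2\le2\psi(z)/\tau.
\end{equation}
We minimize the convex function $\Psi(y)=\sum_ew(e)\psi(z_e(y))$. To obtain a subgradient $g$ at $y$, each edge $e$ picks one node $u$ attaining $z_e(y)$ and adds $-w(e)\psi'(z_e(y))$ to the entry $g_u^{\ell(e)}$.

\begin{algorithm}[t]
\caption{\textsf{LocalThresholdECC}}
\label{alg:local}
\begin{algorithmic}
\State \textbf{Input:} An instance of rank at most $r$, an $s$-scheme $(p,\theta)$ of ratio $\alpha(k,s)$, and $\varepsilon\in(0,1]$
\State \textbf{Output:} A node coloring
\State $\tau\gets\varepsilon/8$, \ $R\gets\lceil2r/\tau^3\rceil$
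\State $y_u\gets$ the indicator vector of a color of largest total weight in $E(u)$, for all $u$
\For{$t=0,\dots,R-1$}
  \State $y^{(t)}\gets y$, and compute the subgradient $g$ at $y$
  \State $y_u\gets$ the Euclidean projection of $y_u-\tau^2g_u/w(E(u))$ onto the simplex, for all $u$
\EndFor
\State $\bar y\gets\frac1R\sum_{t<R}y^{(t)}$
\State $x_u^c\gets(1-\bar y_u^c-\tau/2)/(1-\tau)$, clipped to $[0,1]$, for all $u$ and $c\in C(u)$
\For{$j\in[s]$}
  \State In candidate $j$, give each $u$ a color $c\in C(u)$ with $x_u^c<\theta_{j,c}$, or color $1$ if there is none
\EndFor
\State \Return the cheapest candidate
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:local} is a deterministic $(O(r/\varepsilon^3),s)$-local algorithm with factor $\alpha(k,s)+\varepsilon$. It can be run with $O((r/\varepsilon^3+s)\mu)$ arithmetic operations.
\end{theorem}
\begin{proof}
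Let $y^*$ be the indicator vector of an optimal coloring that gives each $u$ a color in $C(u)$. Use the norm $\|y\|^2=\sum_uw(E(u))\|y_u\|_2^2$. If $y^{(0)}_u\ne y^*_u$, then the optimal coloring leaves at least half the weight of $E(u)$ unsatisfied. Therefore $\|y^{(0)}-y^*\|^2\le4r\,\OPT$.

By the Cauchy--Schwarz inequality and~\eqref{eq:huber},
\[
\sum_u\frac{\|g_u\|_2^2}{w(E(u))}\le\sum_ew(e)\psi'(z_e(y))^2\le\frac{2\Psi(y)}{\tau}.
\]
Projection does not increase the distance to $y^*$, and $\Psi(y^*)\le\OPT$. So an iteration that moves $y$ to $y'$ satisfies
\[
\|y'-y^*\|^2\le\|y-y^*\|^2-2\tau^2\big(\Psi(y)-\OPT\big)+2\tau^3\Psi(y).
\]
Summing over the iterations and using convexity, we get
\[
(1-\tau)\Psi(\bar y)\le\Big(1+\frac{2r}{\tau^2R}\Big)\OPT\le(1+\tau)\OPT.
\]

For $c\ne d$, the inequality $x_u^c+x_u^d\ge1$ holds before clipping, and clipping preserves it. With $x_e=\max_{u\in e}x_u^{\ell(e)}$ we thus have a feasible solution to $\lpcp$. By~\eqref{eq:huber} and $\tau\le1/8$, its value is at most
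\[
\frac{\Psi(\bar y)}{1-\tau}\le\frac{1+\tau}{(1-\tau)^2}\,\OPT\le(1+4\tau)\OPT=(1+\varepsilon/2)\OPT.
\]
Since $\theta_{j,c}+\theta_{j,d}\le1$, each node has at most one color with $x_u^c<\theta_{j,c}$. Hence candidate $j$ satisfies every edge with $x_e<\theta_{j,\ell(e)}$. By~\eqref{eq:ratio}, the $p$-weighted average cost of the candidates is at most $\alpha(k,s)(1+\varepsilon/2)\OPT\le(\alpha(k,s)+\varepsilon)\OPT$.

Each iteration exchanges information over distance two in the incidence graph. It uses $O(\mu)$ operations, since projection onto a simplex takes linear time~\cite{brucker}. Each candidate is formed and evaluated with $O(\mu)$ operations.
\end{proof}

\section{A Matching Lower Bound}
We now show that arbitrary local rules do no better than threshold roundings.

\begin{theorem}\label{thm:lower}
There is an absolute constant $A$ with the following property. Let $k\ge2$, $s\ge1$, $T\ge1$, $0<\varepsilon\le1$ and $n\ge(ks/\varepsilon)^{AT}$. For every randomized $(T,s)$-local algorithm there is an unweighted instance, with a choice of identifiers, on which its expected cost is greater than $(\alpha(k,s)-\varepsilon)\OPT$. The instance has colors in $[k]$, $|V|+|E|\le n$, rank at most $(ks/\varepsilon)^A$, node degrees at most two, and a bipartite conflict graph.
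\end{theorem}

Two ingredients come from earlier work. As in Trevisan's argument~\cite{parnasron}, we use a graph that looks locally like a bipartite one but is an expander. As in G\"o\"os and Suomela~\cite{goos}, we combine expansion and concentration with the fact that a local output changes gradually when the input does. They interpolate between two inputs. We vary the frequencies of many types of edges at once, and a fixed point gives one input distribution on which all $s$ rules can be read as thresholds. The usual duality argument for obtaining a rounding from an algorithm~\cite{carr} would average over many inputs, and would lose the bound of $s$ on the number of candidates.

\subsection{The construction}
Fix the algorithm and let $\beta=\alpha(k,s)-\varepsilon$. If $\beta<1$, two intersecting edges of different colors prove the theorem, so assume $1\le\beta<2$. Set
\[
L=\lceil9/\varepsilon\rceil,\qquad m=k(L+1),\qquad\delta=\frac1{4mL},\qquad\lambda=\frac{\delta}{4sL}.
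\]

\begin{lemma}\label{lem:expander}
There is a $D$-regular graph $X$ on $N$ vertices, with $D=O(\lambda^{-2})$ and $D^{2T+1}/\lambda^2\le N\le D^{O(T)}$, such that $X$ has girth greater than $2T+1$ and any two vertex sets of size greater than $\lambda N$ are joined by an edge.
\end{lemma}
\begin{proof}
Let $P,Q\equiv1\pmod4$ be distinct primes such that $Q>2\sqrt P$ and $P$ is a square modulo $Q$. Lubotzky, Phillips and Sarnak~\cite{lps} construct a $(P+1)$-regular graph on $Q(Q^2-1)/2$ vertices, with girth at least $2\log_PQ$, in which all eigenvalues except the largest have absolute value at most $2\sqrt P$.

Take the least prime $P\equiv1\pmod 4$ with $P\ge4/\lambda^2$, so that $D=P+1=O(\lambda^{-2})$. Take the least prime $Q\equiv1\pmod{4P^{T+2}}$. Linnik's theorem~\cite{linnik} bounds the least prime in a reduced residue class by a fixed power of the modulus, so $4P^{T+2}<Q\le P^{O(T)}$. By quadratic reciprocity, $P$ is a square modulo $Q$. The girth is at least $2T+4$, and $N\ge P^{3T+6}\ge D^{2T+2}\ge D^{2T+1}/\lambda^2$.

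Finally, $2\sqrt P\le\lambda D$. By the expander mixing lemma, sets of sizes $n_1$ and $n_2$ span at least $Dn_1n_2/N-\lambda D\sqrt{n_1n_2}$ adjacent ordered pairs. This is positive if $n_1,n_2>\lambda N$.
\end{proof}

We build the instances as follows.
\begin{enumerate}
\item The \emph{type graph} $G_0$ has the $m$ vertices $V_0=[k]\times\{0,\dots,L\}$. Type $v=(c,i)$ has color $c$ and value $x_v=i/L$. Types $v,v'$ are adjacent if their colors differ and $x_v+x_{v'}\ge1$.
\item The graph $Y$ has vertex set $V_0\times V(X)$. It joins $(v,z)$ to $(v',z')$ if $vv'$ is an edge of $G_0$ and $zz'$ is an edge of $X$.
\item The graph $Y'$ is the bipartite double cover of $Y$. It joins $(v,z,0)$ to $(v',z',1)$ if $(v,z)$ and $(v',z')$ are adjacent in $Y$. In both graphs, a vertex with first coordinate $v$ has type $v$ and the color of $v$.
\item For $G\in\{Y,Y'\}$ and $\pi\in\Pi:=[\delta,1]^{V_0}$, the random instance $H(G,\pi)$ has all the nodes of $H(G)$. Each edge of type $v$ is kept independently with probability $\pi_v$, and has weight one. Identifiers are drawn independently and uniformly from $[n^3]$.
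\end{enumerate}
We extend the rules arbitrarily to balls with repeated identifiers, and account for this event at the end.

Let $g_{j,v}(\pi)$ be the expected fraction of the $N$ edges of type $v$ in $H(Y)$ that are kept in $H(Y,\pi)$ and satisfied by rule $j$. Note that $0\le g_{j,v}(\pi)\le\pi_v$.

\begin{lemma}\label{lem:g}
For every $j\in[s]$ the following hold.
\begin{enumerate}
\item[(a)] Each $g_{j,v}$ is continuous on $\Pi$.
\item[(b)] In $H(Y',\pi)$, the expected number of edges of type $v$ satisfied by rule $j$ is $2Ng_{j,v}(\pi)$.
\item[(c)] For every $\pi\in\Pi$, the set $I_j(\pi)=\{v: g_{j,v}(\pi)>3\lambda\}$ is independent in $G_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Conditioning on the set of kept edges expresses $g_{j,v}$ as a polynomial in $\pi$. This proves (a).

Regard all random choices as independent labels on the vertices and edges of $G\in\{Y,Y'\}$. Whether an edge of $H(G)$ is kept and satisfied depends only on its radius-$(T+1)$ ball in the incidence graph. That graph is the subdivision of $G$, and $T\ge1$. So the event depends only on the labels in the subgraph of $G$ induced by the radius-$T$ ball around the corresponding vertex.

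An odd cycle of $Y$ projects to an odd closed walk in $X$, so it has length greater than $2T+1$. Every radius-$T$ ball in $Y$ is therefore bipartite. Its preimage in $Y'$ consists of two disjoint copies, which are the balls around the two preimages of its center. Types and label distributions agree in these copies, which proves (b).

For (c), let $B_v$ be the set of $z\in V(X)$ such that the edge $(v,z)$ is kept and satisfied by rule $j$. The events $z\in B_v$ and $z'\in B_v$ are independent when $z,z'$ are more than $2T$ apart in $X$. At most $D^{2T+1}$ vertices are within distance $2T$ of $z$, so $|B_v|/N$ has variance at most $D^{2T+1}/N\le\lambda^2$. Its expected absolute deviation from $g_{j,v}(\pi)$ is thus at most $\lambda$.

Let $v,v'$ be adjacent types. Satisfied edges form an independent set of $Y$, so no edge of $X$ joins $B_v$ to $B_{v'}$. By Lemma~\ref{lem:expander}, $\min\{|B_v|,|B_{v'}|\}\le\lambda N$ in every outcome. Therefore
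\[
\min\{g_{j,v},g_{j,v'}\}\le\lambda+\Big|\frac{|B_v|}N-g_{j,v}\Big|+\Big|\frac{|B_{v'}|}N-g_{j,v'}\Big|.
\]
Taking expectations bounds the left side by $3\lambda$.
\end{proof}

\subsection{From local rules to thresholds}
The following quantity compares the cost of rule $j$ with $\beta$ times the fractional cost:
\[
h_j(\pi)=\sum_{v\in V_0}\big(\pi_v-g_{j,v}(\pi)-\beta\pi_vx_v\big).
\]

\begin{lemma}\label{lem:fixed}
For every probability vector $p$ on $[s]$ there is a $\pi\in\Pi$ with $\sum_jp_jh_j(\pi)\ge1/(2L)$.
\end{lemma}
\begin{proof}
Define
\[
q_v(\pi)=\sum_jp_j\Big(1-\frac{g_{j,v}(\pi)}{\pi_v}\Big)-\beta x_v.
\]
Then $q_v(\pi)\ge-2$ and $\sum_jp_jh_j(\pi)=\sum_v\pi_vq_v(\pi)$. Let $\chi\colon\mathbb R\to[\delta,1]$ be continuous, equal to $\delta$ on $(-\infty,0]$, and equal to $1$ on $[1/L,\infty)$. The map $\pi\mapsto(\chi(q_v(\pi)))_{v}$ makes a type frequent when the rules treat it badly. It is a continuous map from $\Pi$ to itself by Lemma~\ref{lem:g}(a), so Brouwer's theorem gives a fixed point $\pi$. Write $q_v$, $g_{j,v}$ and $I_j$ for the values at this point.

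If $q_v<0$ then $\pi_v=\delta$, so $\pi_vq_v\ge-2\delta$ for all $v$. If some $q_v$ is at least $1/L$, then $\pi_v=1$ for that type. In this case $\sum_v\pi_vq_v\ge1/L-2\delta m=1/(2L)$, and we are done.

Suppose instead that $q_v<1/L$ for all $v$. We will derive a contradiction to Theorem~\ref{thm:scheme}. If $v\notin I_j$, then $g_{j,v}/\pi_v\le3\lambda/\delta\le1/L$. Consequently,
\begin{equation}\label{eq:miss}
\sum_{j:\ v\notin I_j}p_j\le\sum_jp_j\Big(1-\frac{g_{j,v}}{\pi_v}\Big)+\frac1L\le\beta x_v+\frac2L.
\end{equation}
Let $\theta_{j,c}$ be the largest value of a type of color $c$ in $I_j$, or $0$ if there is no such type. By Lemma~\ref{lem:g}(c), $\theta_{j,c}+\theta_{j,d}\le1$ for $c\ne d$. For $0\le x<1$, the type $v=(c,\lfloor Lx\rfloor+1)$ has $x<x_v\le x+1/L$, and it lies outside $I_j$ whenever $\theta_{j,c}\le x$. Hence~\eqref{eq:miss} gives
\[
\sum_{j:\ \theta_{j,c}\le x}p_j\le\beta x+\frac4L.
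\]
This also holds for $x\ge1$, because $\beta\ge1$.

To remove the additive term, put $\beta'=\beta+8/L$ and $\theta'_{j,c}=(\beta\theta_{j,c}+4/L)/\beta'$. These thresholds lie in $[0,1]$, and $\theta'_{j,c}+\theta'_{j,d}\le1$ for $c\ne d$. The condition $\theta'_{j,c}\le x$ is equivalent to $\theta_{j,c}\le\tilde x$, where $\tilde x=(\beta'x-4/L)/\beta$. No candidate meets it if $\tilde x<0$. Otherwise the candidates that meet it have total probability at most $\beta\tilde x+4/L=\beta'x$. So $(p,\theta')$ is an $s$-scheme with ratio $\beta'<\beta+\varepsilon=\alpha(k,s)$, which is the desired contradiction.
\end{proof}

\subsection{Defeating all candidates at once}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $h=(h_1,\dots,h_s)$. The convex hull of $h(\Pi)$ is a compact subset of $\mathbb R^s$. By Lemma~\ref{lem:fixed} and the minimax theorem, it contains a point whose entries are all at least $1/(2L)$. By Carath\'eodory's theorem, this point is a convex combination $\sum_{i=0}^s\nu_ih(\pi^{(i)})$. Let $K=4(s+1)mL$. Let $H$ be the disjoint union of $\lfloor K\nu_i\rfloor$ independent copies of $H(Y',\pi^{(i)})$, for $i=0,\dots,s$.

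The rank of $H$ is at most $mD$, its node degrees are at most two, and $|V|+|E|\le K(m^2D+2m)N=(ks/\varepsilon)^{O(T)}$. These bounds give the constant $A$. The conflict graph is bipartite. Giving every edge the value of its type is feasible for $\lpvc$, so the sum $\Phi$ of these values over the edges of $H$ is at least $\OPT$.

Let $Z_j$ be the cost of rule $j$ on $H$ minus $\beta\Phi$. By Lemma~\ref{lem:g}(b) and the bound $h_j\le m$,
\[
\Ex Z_j=2N\sum_{i=0}^s\lfloor K\nu_i\rfloor h_j(\pi^{(i)})\ge2N\Big(\frac K{2L}-(s+1)m\Big)=\frac{NK}{2L}.
\]
Group the contributions to $Z_j$ by copy and by the coordinate $z\in V(X)$. This gives at most $KN$ terms, each of absolute value at most $4m$. Two terms are independent unless they belong to the same copy and their coordinates are within distance $2T$. Hence
\[
\operatorname{Var}Z_j\le16m^2KND^{2T+1}\le(4m\lambda NK)^2.
\]
Since $4sm\lambda=1/(4L^2)$, we obtain
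\[
\Ex\min_jZ_j\ge\min_j\Ex Z_j-\sum_j\sqrt{\operatorname{Var}Z_j}\ge NK\Big(\frac1{2L}-\frac1{4L^2}\Big)\ge\frac{NK}{4L}\ge1.
\]

Two identifiers coincide with probability at most $1/(2n)$, and $\min_jZ_j\le n$ in every outcome. Repeated identifiers therefore contribute at most $1/2$ to this expectation. So we can fix the kept edges and distinct identifiers in such a way that the expectation of $\min_jZ_j$ over the random strings is positive. On this instance, the expected cost of the cheapest candidate is greater than $\beta\Phi\ge\beta\,\OPT$.
\end{proof}

For fixed $k$, $s$ and $\varepsilon$, the bound $T=\Omega(\log n)$ has the right order whenever $\alpha(k,s)-\varepsilon>1$. With radius $O(\log n)$ and unlimited computation, \vc{} can be approximated in expectation within any fixed factor above $1$~\cite{faour}.

\subsection{Consequences}
We first return to the algorithm of Han and Veldt. Given a half-integral solution to $\lpvc$, their rounding deletes the edges of value $1$, together with the edges of value $1/2$ outside one color. It chooses that color to minimize the deleted weight.

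\begin{corollary}
Fix $k\ge2$ and $\varepsilon\in(0,1]$. Suppose that a procedure of radius $o(\log n)$ always outputs a feasible half-integral solution to $\lpvc$, which is then rounded as above. The resulting algorithm does not have factor $2-1/k-\varepsilon$, even on instances of rank at most $(k^2/\varepsilon)^A$. There is such a procedure of radius $O(r/\varepsilon^3)$ that gives factor $2-1/k+\varepsilon$.
\end{corollary}
\begin{proof}
For each choice of color, a node can take the common color of its undeleted edges. This gives a $(o(\log n),k)$-local algorithm, and $\alpha(k,k)=2-1/k$. The first claim follows from Theorem~\ref{thm:lower}.

For the second claim, take the values $x_e$ from the proof of Theorem~\ref{thm:upper}. They are feasible for $\lpvc$. Replace $x_e$ by $0$ if $x_e<\frac{k-1}{2k-1}$, by $1$ if $x_e\ge\frac{k}{2k-1}$, and by $\frac12$ otherwise. This preserves feasibility. For $s=k$, the scheme in Theorem~\ref{thm:scheme} has $\theta_{j,j}=\frac k{2k-1}$ and $\theta_{j,c}=\frac{k-1}{2k-1}$ for $c\ne j$. So the $k$ possible deletion sets are exactly the sets $\{e:x_e\ge\theta_{j,\ell(e)}\}$, whose average weight was bounded in that proof.
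\end{proof}

The next consequence allows $k$ and $s$ to grow with $n$.

\begin{corollary}
If a $(T,s)$-local algorithm with $T\ge1$ has factor $2-2/k$ on all instances with $|V|+|E|\le n$, with no restriction on rank, then $T\cdot(s+\log k)=\Omega(\log n)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\varepsilon=2/(k(kM+1))$. It gives $n<(ks/\varepsilon)^{AT}$. Since $M\le2^s$, we have $\log(ks/\varepsilon)=O(s+\log k)$.
\end{proof}

\begin{corollary}\label{cor:vc}
Fix $k\ge2$, $s\ge1$ and $\varepsilon\in(0,1]$. Consider \vc{} in the LOCAL model on graphs with a given proper $k$-coloring. Vertices have private randomness, and an oracle that sees the input and all random strings broadcasts one of $s$ messages. Expected factor $\alpha(k,s)-\varepsilon$ requires $\Omega(\log n)$ rounds, even for maximum degree $(ks/\varepsilon)^A$. Factor $\alpha(k,s)+\varepsilon$ is achievable in $O(\Delta/\varepsilon^3)$ rounds for maximum degree $\Delta$.
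\end{corollary}
\begin{proof}
A $T$-round algorithm can be simulated on the conflict graph, once for each message, by rules of radius $O(T+1)$. Each node takes the color of an incident edge outside the proposed cover, if there is one. For the oracle's message the proposed set is a vertex cover, so all edges outside it are satisfied. In the instances of Theorem~\ref{thm:lower}, node degrees are at most two, so the degree of the conflict graph is at most the rank. This proves the lower bound. For the upper bound on a graph $G$, discard isolated vertices, run Algorithm~\ref{alg:local} on $H(G)$, and let the oracle name the cheapest candidate.
\end{proof}

\textbf{Rate of convergence.}
For two colors, $\alpha(2,s)=1+1/s$. For $k\ge3$, let $\varphi_k>1$ solve $\varphi_k^{-2}+\dots+\varphi_k^{-k}=1$. The positive sequences $F_i+1/(k-2)$ and $\varphi_k^i$ satisfy the same homogeneous recurrence, which has nonnegative coefficients. Their ratio therefore stays between two positive constants, and
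\[
\alpha(k,s)=2-\frac2k+\Theta_k\big(\varphi_k^{-s}\big).
\]
Here $\varphi_3\approx1.3247$ is the real root of $\varphi^3=\varphi+1$, and $\varphi_k$ increases to the golden ratio as $k\to\infty$. Reaching factor $2-2/k+\varepsilon$ with radius $o(\log n)$ on every constant rank thus takes $\log_2(1/\varepsilon)+O(1)$ broadcast bits when $k=2$, and $\log_2\log_2(1/\varepsilon)+O_k(1)$ bits when $k\ge3$.

\section{Conclusions}
We have found the best approximation factor for \minecc{}, at large constant rank, that can be obtained by choosing among $s$ locally computed colorings. The factor $2-2/k$ of Han and Veldt is the limit of these values and is not attained for any finite $s$. With their $k$ candidates, giving up the global flow computation loses exactly half of the improvement over $2$. The rank of our hard instances grows with $k$, $s$ and $1/\varepsilon$, and we have not determined the optimal trade-off for small fixed ranks. Graphs would be a natural next case.

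\end{document}
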